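# Size and Complexity of Global Error Bounds for Convex Quadratic and Conic Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Pang asked whether the constant in a global error bound can be computed or bounded from above. We answer this question for finite systems of convex quadratic and second-order cone inequalities with rational data and a given Slater point. For quadratic systems we bound the best constant explicitly. The bound is quadratic in a Hoffman constant of the coefficients, this power is sharp, and the best constant is therefore at most singly exponential in the input size. For conic systems a finite constant can be doubly exponential, and no larger. In both cases, approximating the constant within a factor almost as large as these bounds is hard for the universal theory of the reals, ∀ℝ. Deciding whether a global error bound exists is ∀ℝ-complete, even if all but one of the inequalities are quadratic. For a fixed number of inequalities, the best constant can be compared with a given rational number in polynomial time.

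## 1 Introduction

Let $g_1,\dots,g_m$ be finite convex functions on $\mathbb R^n$, let $f\equiv\max_i g_i$, and suppose that $\mathcal S\equiv\{x: f(x)\le 0\}$ is nonempty. Denote by $\gamma^*=\gamma^*(f)$ the least $\gamma\ge0$ for which the global error bound

$$\operatorname{dist}(x,\mathcal S)\le\gamma f(x)_+,\quad\text{for all }x\in\mathbb R^n,\tag{1}$$

holds, with $\gamma^*=\infty$ if there is none. Norms are Euclidean unless marked otherwise. We wish to know how large $\gamma^*$ can be, and how hard it is to find, when

$$g_i(x)=\|A_ix+a_i\|^{p_i}+b_i^Tx-\beta_i,\qquad p_i\ge1,\tag{2}$$

and a Slater point is known. We place that point at the origin, so that $\delta\equiv-f(0)>0$.

An inequality $g_i(x)\le0$ is *quadratic* if $p_i=2$ and *conic* if $p_i=1$. Linear inequalities count as both. A *rational norm system* consists of quadratic and conic inequalities with rational data and $\delta>0$. We write $N$ for its input size.

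Hoffman [7] proved that $\gamma^*$ is finite for linear systems. Under the Slater condition, Robinson [19] obtained an explicit constant when $\mathcal S$ is bounded. Luo and Luo [12] proved finiteness for all quadratic systems with a Slater point. Deng [4] and Zhang [24] gave sufficient conditions in terms of recession directions, and Klatte and Li [10] compared several asymptotic constraint qualifications. Recent work such as [16, 23] concerns radial and local bounds without the Slater condition.

Lewis and Pang [11] characterized (1) through directional derivatives at all boundary points of $\mathcal S$. They showed that, under the Slater condition, (1) can fail only in the critical case where the origin lies on the relative boundary of $\operatorname{dom}f^*$. They closed by asking for ways to compute or bound the constant, and they expected the associated optimization problem to be very difficult.

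The closest complexity results known to us are those of Khachiyan [9] and Tunçel [22]. They prove NP-hardness for matrix condition measures that are tied, by Peña, Vera and Zuluaga [18], to Hoffman constants valid for all right-hand sides at once. Kellner, Theobald and Trabandt [8] proved coNP-hardness of containment problems for spectrahedra, and our reductions also start from a containment problem.

Our main results for rational norm systems are as follows, with $\eta\in(0,1)$ fixed but arbitrary.

| System | Bound on a finite $\gamma^*$ | ∀ℝ-hard task |
|---|---|---|
| Quadratic | $2^{O(N)}$ | approximating $\gamma^*$ within a factor $2^{N^{1-\eta}}$ |
| Conic | $2^{2^{O(N)}}$ | approximating a finite $\gamma^*$ within a factor $2^{2^{N^{1-\eta}}}$ |
| Quadratic, with one conic inequality | $2^{2^{O(N)}}$ | distinguishing $\gamma^*\le\sqrt2$ from $\gamma^*=\infty$ |

The first bound comes from an explicit estimate that holds whenever every $p_i>1$, whether or not $\mathcal S$ is bounded. The last row shows that the critical case contains the problem of deciding general real polynomial systems. Section 4 treats linear matrix inequalities, systems with few inequalities, and analytic data, for which existence of a global error bound is undecidable.

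## 2 Preliminary Discussion

Our reductions use the fact that one set may have a good description and a bad one. The following example is essentially Example 4 of [11], together with a remark credited there to Z.Q. Luo.

**Example 1.** Let $\Pi\equiv\{(\xi,y)\in\mathbb R^k\times\mathbb R:\|\xi\|^2\le y\}$. The residual $\|\xi\|^2-y$ satisfies (1) with $\gamma=1$. The same set is described by the conic inequality

$$\psi(\xi,y)\equiv\|(2\xi,\,y-1)\|-y-1\le0.$$

The function $\psi$ is convex and nonincreasing in $y$, and

$$\psi(\xi,\|\xi\|^2)=0,\qquad \frac{\partial\psi}{\partial y}(\xi,\|\xi\|^2)=-\frac2{1+\|\xi\|^2}.\tag{3}$$

The halfspace supporting $\Pi$ at $(\xi,\|\xi\|^2)$ gives

$$\operatorname{dist}((\xi,y),\Pi)\ge\frac{\|\xi\|^2-y}{\sqrt{1+4\|\xi\|^2}}.\tag{4}$$

If $\|\xi\|=1$ and $0<\theta<1$, then $\psi(t\xi,\theta t^2)\le4/\theta$ for all $t>0$. By (4), the distance from $(t\xi,\theta t^2)$ to $\Pi$ tends to infinity with $t$. So $\psi$ has no global error bound.

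The next example, which goes back to Khachiyan (see [17]), explains why the Slater point is part of our input.

**Example 2.** The system $2-x_1\le0$, $x_j^2-x_{j+1}\le0$ $(j<n)$ has Slater points, but every solution has $x_n\ge2^{2^{n-1}}$. The vector of ones has residual $1$, so $\gamma^*\ge2^{2^{n-1}}-1$.

When $\mathcal S$ is bounded, Robinson's estimate [19] reads

$$\gamma^*\le\delta^{-1}\max_{x\in\mathcal S}\|x\|.\tag{5}$$

For unbounded sets we use a Hoffman constant. Let $B$ be the matrix whose rows are the $b_i^T$ and the rows of all the $A_i$. Let $H$ be the least number with the following property: if closed intervals $I_j$ all meet $[-s,s]$, and the system $(Bd)_j\in I_j$ is solvable, then it has a solution with $\|d\|\le Hs$. This number is finite by [7]. By [20, Theorem 10.5],

$$H\le n^{3/2}\Delta,\tag{6}$$

where $\Delta$ bounds the absolute entries of the inverses of all nonsingular square submatrices of $B$.

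The size $N$ counts the variables, the rows, and the bits needed to list the nonzero data with their positions. The class ∃ℝ consists of the problems that reduce in polynomial time to real solvability of a system of integer polynomial equations and inequalities. Their complements form the class ∀ℝ, which contains coNP. We study two decision problems for rational norm systems.

- CONSTANT: given also a rational $t\ge0$, is $\gamma^*\le t$?
- EXISTENCE: is $\gamma^*<\infty$?

All of our ∀ℝ-hardness proofs start from the following problem.

**(P)** Given rational matrices $C_1,\dots,C_m$ with $k$ columns, is there $\xi\in\mathbb R^k$ with $\|C_i\xi\|<\|\xi\|$ for every $i$?

**Lemma 1** *Problem (P) is ∃ℝ-hard, even with entries in $\{0,\pm\frac12,1\}$.*

**Proof.** Given a sign for each triple of indices, it is ∃ℝ-complete to decide whether there are points in the plane whose triples have these strict orientations. This is a form of Mnëv's theorem [15]; see [14].

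Let $\xi$ list the coordinates of the points. Each orientation condition reads $q_i(\xi)<0$, where $q_i$ is a sum of six monomials $\pm\xi_a\xi_b$ in six coordinates, each coordinate occurring twice. Add the six corresponding squares $(\xi_a\pm\xi_b)^2$, two copies of $\xi_a^2$ for each of these coordinates, and $(2\xi_a)^2$ for every other coordinate. The sum is $4\|\xi\|^2+2q_i(\xi)$. Halving the linear forms gives the rows of a matrix $C_i$ with $\|C_i\xi\|^2=\|\xi\|^2+\frac12q_i(\xi)$. Q.E.D.

## 3 Main Results

We first bound $\gamma^*$ from above. We then show that efficient algorithms cannot improve much on these bounds in the worst case, unless P = ∀ℝ.

### 3.1 The size of the constant

The first result allows arbitrary real data and exponents greater than one.

**Theorem 1** *Let the $g_i$ be given by (2), with every $p_i>1$ and $\delta=-f(0)>0$. Then*

$$\gamma^*\le\frac{Hs}{\delta},\qquad\text{where}\quad s\equiv\max_i\ \max\Big\{\beta_i,\ 2\|a_i\|,\ 2\big(3+3\|b_i\|H\big)^{1/(p_i-1)}\Big\}.\tag{7}$$

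**Proof.** Let $x\notin\mathcal S$ and let $\bar x$ be its projection onto $\mathcal S$. We construct a vector $d$ such that

$$\|d\|\le Hs,\qquad\nabla g_i(\bar x)^Td\ge\delta\quad\text{whenever }g_i(\bar x)=0.\tag{8}$$

Let $I_j$ be the segment joining $(B\bar x)_j$ to its projection onto $[-s,s]$. The system $(Bd)_j\in I_j$ is solved by $\bar x$, so it has a solution $d$ with $\|d\|\le Hs$.

Fix an active index $i$, omit it from the notation, and put $z\equiv A\bar x$ and $w\equiv Ad$. Corresponding components of $z$ and $w$ have the same sign, and

$$\min(s,|z_l|)\le|w_l|\le|z_l|.\tag{9}$$

Since $b^T\bar x\le\beta\le s$, we also have $b^Td\ge b^T\bar x$.

If $\|z\|_\infty\le s$, then $w=z$, and convexity gives

$$\nabla g(\bar x)^Td\ge\nabla g(\bar x)^T\bar x\ge g(\bar x)-g(0)\ge\delta.$$

Suppose instead that $\|z\|_\infty>s$. Then $\|w\|\ge s\ge2\|a\|$, so $z^Tw\ge\|w\|^2\ge2|a^Tw|$. Next, (9) implies $|w_l|\ge s|z_l|/\|z\|$, so $z^Tw\ge s\|z\|$. Finally, $s/2\le\|z+a\|\le\frac32\|z\|$. Together these give

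$$(z+a)^Tw\ge\tfrac12z^Tw\ge\tfrac12s\|z\|\ge\tfrac13s\|z+a\|.$$

By the choice of $s$,

$$\nabla g(\bar x)^Td=p\|z+a\|^{p-2}(z+a)^Tw+b^Td\ \ge\ s\Big(\tfrac13(s/2)^{p-1}-\|b\|H\Big)\ \ge\ s.$$

As $s\ge\beta\ge\delta$, this proves (8).

By the Slater condition, $x-\bar x=\sum\lambda_i\nabla g_i(\bar x)$ with $\lambda_i\ge0$, the sum being over the active indices. The inner product with $d$ gives $\delta\sum\lambda_i\le Hs\|x-\bar x\|$. Hence

$$\|x-\bar x\|^2=\sum\lambda_i\nabla g_i(\bar x)^T(x-\bar x)\le f(x)\sum\lambda_i\le\frac{Hs}\delta f(x)\,\|x-\bar x\|,$$

which is (7). Q.E.D.

**Remarks.** The truncation of $B\bar x$ is in the spirit of the proximity arguments of Cook, Gerards, Schrijver and Tardos [3] and of Hochbaum and Shanthikumar [6]. For $p_i=2$, the finiteness of $\gamma^*$ is the theorem of Luo and Luo [12].

Suppose that all $p_i=p$ and that $\|a_i\|$, $\|b_i\|$, $\beta_i$ and $1/\delta$ are bounded. Then (7) gives $\gamma^*=O\big((1+H)^{p/(p-1)}\big)$, uniformly in $m$ and $n$. The power tends to infinity as $p$ decreases to the conic value $1$. The next result shows that this power cannot be lowered.

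**Proposition 1** *Let $p>1$ and $0<e<p/(p-1)$. In some fixed dimension there is a family of systems (2), with $p_i=p$, $a_i=0$, $\beta_i=1$ and $\|b_i\|\le\sqrt2$, along which $\gamma^*/H^e\to\infty$.*

**Proof.** Choose $k$ so that $e_k\equiv1+p^{-1}+\dots+p^{1-k}>e$. For $M\ge1$, consider

$$y_1/M\le1,\qquad|x_j|^p-y_j\le1,\qquad y_{j+1}/M-x_j\le1\qquad(1\le j<k).$$

The matrix $B$ splits into blocks acting on $y_1$ and on the pairs $(x_j,y_{j+1})$. Inspecting these blocks gives $\Delta\le M$, so $H=O(M)$ by (6).

If every right-hand side is replaced by $t>0$, the largest feasible value of $y_k$ is $Y_k(t)$, where

$$Y_1(t)=Mt,\qquad Y_{j+1}(t)=M\big((Y_j(t)+t)^{1/p}+t\big).$$

By induction, $Y_k(t)\sim t^{p^{1-k}}M^{e_k}$ as $M\to\infty$. A maximizer for $t=2$ has residual $1$ in the original system. Therefore $\gamma^*\ge Y_k(2)-Y_k(1)\sim(2^{p^{1-k}}-1)M^{e_k}$. Q.E.D.

**Corollary 1** *Every rational norm system of quadratic inequalities has $\gamma^*\le2^{O(N)}$.*

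**Proof.** Every nonzero subdeterminant of $B$ has absolute value between $2^{-O(N)}$ and $2^{O(N)}$. So $H\le2^{O(N)}$ by (6) and Cramer's rule. Also $\delta\ge2^{-O(N)}$. Now apply (7). Q.E.D.

When conic inequalities are present, a weaker bound survives.

**Theorem 2** *For rational norm systems:*

*(a) for $t\ge0$, the statement $\gamma^*>t$ is equivalent to the solvability of $4m+3$ polynomial inequalities of degree at most two in $O(N)$ unknowns, which can be written down in polynomial time;*

*(b) if $\gamma^*$ is finite, then $\gamma^*\le2^{2^{O(N)}}$;*

*(c) CONSTANT and EXISTENCE belong to ∀ℝ.*

**Proof.** (a) For each $i$, introduce parameters $(u_i,\lambda_i,\mu_i)$ and the affine function

$$\ell_i(z)\equiv u_i^T(A_iz+a_i)-\mu_i+\lambda_i(b_i^Tz-\beta_i).$$

If $p_i=2$, require $\lambda_i\ge0$, $\mu_i\ge0$ and $\|u_i\|^2\le4\lambda_i\mu_i$. If $p_i=1$, set $\mu_i=0$ and require $\lambda_i\ge0$ and $\|u_i\|^2\le\lambda_i^2$. In either case $\ell_i\le\lambda_ig_i$. Moreover, every nonnegative multiple of an affine function supporting $g_i$ has this form.

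Put $\ell\equiv\sum\ell_i$. We claim that $\gamma^*>t$ if and only if there are such parameters and a pair $(x,\varepsilon)$ with

$$\varepsilon\ge0,\qquad g_i(x)\le\varepsilon\ \text{ for all }i,\qquad\|\nabla\ell\|^2\le1,\qquad\ell(x)>t\varepsilon.\tag{10}$$

If (10) holds, then $\ell\le0$ on $\mathcal S$, and so $\operatorname{dist}(x,\mathcal S)\ge\ell(x)>tf(x)_+$. Conversely, suppose that $\operatorname{dist}(x,\mathcal S)>tf(x)_+$, and let $\bar x$ be the projection of $x$ onto $\mathcal S$. The optimality conditions at $\bar x$ supply parameters with $\ell(\bar x)=0$ and $\nabla\ell=(x-\bar x)/\|x-\bar x\|$. Then (10) holds with $\varepsilon=f(x)$.

A conic condition $g_i(x)\le\varepsilon$ amounts to one linear inequality and one inequality of degree two. This gives the stated count.

(b) By (a), the interval $[0,\gamma^*)$ is defined by an existential formula with the single free variable $t$. The formula has $O(N)$ quantified variables and polynomials of degree at most two with $O(N)$-bit integer coefficients. Quantifier elimination [2, Theorem 14.16] describes this interval by sign conditions on integer polynomials in $t$ whose coefficients have $2^{O(N)}$ bits. If $0<\gamma^*<\infty$, then $\gamma^*$ is a root of one of these that is not identically zero. Cauchy's bound on roots gives (b).

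(c) The assertion for CONSTANT follows from (a). By (b), there is an absolute integer $c$ such that $\gamma^*=\infty$ if and only if $\gamma^*>2^{2^{cN}}$. This threshold is defined by the equations $t_0=2$ and $t_{j+1}=t_j^2$ for $j<cN$, which we append to (10). Q.E.D.

### 3.2 The hardness of the constant

The following is the principal result of the paper.

**Theorem 3** *Let an instance of (P) with $k$ columns and an integer $r\ge\max(4,k)$ be given. In time polynomial in $r$ and the size of the instance, one can construct three rational norm systems, each with $\delta=1$, that have the following properties.*

*(a) The first is quadratic, its solution set is bounded, and Robinson's bound (5) is at most $4^{r+1}$. If (P) has no solution, then $\gamma^*\le5$. Otherwise $\gamma^*\ge4^{r+1}/9$.*

*(b) The second is conic. If (P) has no solution, then $\gamma^*\le9^r$. Otherwise $2^{2^r}\le\gamma^*<\infty$.*

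*(c) The third is quadratic except for one conic inequality. If (P) has no solution, then $\gamma^*\le\sqrt2$. Otherwise $\gamma^*=\infty$, and in fact $\operatorname{dist}(\cdot,\mathcal S)$ is unbounded on a level set of $f$.*

We need three lemmas. The first shows that a convex system can detect whether a nonconvex set is bounded.

**Lemma 2** *Let $c_1,\dots,c_m$ be finite convex functions on $\mathbb R^k$, and let*

$$E\equiv\{\xi: c_i(\xi)<\|\xi\|^2\text{ for all }i\}.$$

*With $\psi$ as in Example 1, consider the convex system in $(\xi,y,z)$*

$$c_i(\xi)-y\le0\quad(1\le i\le m),\qquad-z\le0,\qquad\psi(\xi,y)+z\le0.\tag{11}$$

*The point $(0,y,1)$ is a Slater point for all large $y$. If $E$ is empty, then $\gamma^*\le\sqrt2$. Otherwise*

$$\rho/4\le\gamma^*\le3+\rho^2,\qquad\text{where }\rho\equiv\sup_{\xi\in E}\|\xi\|.$$

*In particular, (11) has a global error bound if and only if $E$ is bounded.*

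**Proof.** The first assertion holds because $\psi(0,y)=-2$ for $y\ge1$.

Let $(\xi,y,z)$ have residual $\varepsilon>0$, and put $y'\equiv\max(y+\varepsilon,\|\xi\|^2)$. Then $c_i(\xi)\le y'$ for all $i$, and $\psi(\xi,y')\le\min(0,\psi(\xi,y))$. Hence $z$ lies within $\varepsilon$ of a point $z'$ in the nonempty interval $[0,-\psi(\xi,y')]$. The point $(\xi,y',z')$ is feasible.

If $y'=y+\varepsilon$, we have moved by at most $\sqrt2\,\varepsilon$. Otherwise $c_i(\xi)\le y+\varepsilon<\|\xi\|^2$ for all $i$, so $\xi\in E$. In that case (3) and convexity give

$$\frac{2(y'-y-\varepsilon)}{1+\|\xi\|^2}\le\psi(\xi,y+\varepsilon)\le\psi(\xi,y)\le2\varepsilon,$$

and we have moved by at most $(3+\rho^2)\varepsilon$. This proves both upper bounds.

Now let $\xi\in E$. For small $\tau>0$, the point $(\xi,\|\xi\|^2-\tau,0)$ violates only the last inequality. By (3), its residual is $2\tau/(1+\|\xi\|^2)+o(\tau)$. Since $\mathcal S\subseteq\Pi\times\mathbb R$, inequality (4) yields

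$$\gamma^*\ge\frac{1+\|\xi\|^2}{2\sqrt{1+4\|\xi\|^2}}\ge\frac{\|\xi\|}4.$$

Q.E.D.

The second lemma gives a homogeneous system a Slater point without changing its constant.

**Lemma 3** *If $F$ is finite, convex and positively homogeneous, then $\gamma^*(F-1)=\gamma^*(F)$.*

**Proof.** Let $K\equiv\{F\le0\}$, and suppose that $\gamma$ is a valid constant for $F$. If $F(x)=1+\varepsilon$ with $\varepsilon>0$, choose $v\in K$ with $\|x-v\|\le\gamma(1+\varepsilon)$. The point $x'\equiv(x+\varepsilon v)/(1+\varepsilon)$ satisfies $F(x')\le1$ and $\|x-x'\|\le\gamma\varepsilon$.

Conversely, suppose that $\gamma$ is valid for $F-1$. Apply the bound at $tx$ and divide by $t>0$. This gives a point $x_t$ with $F(x_t)\le1/t$ and $\|x-x_t\|\le\gamma F(x)_+$. Any cluster point of $x_t$ as $t\to\infty$ lies in $K$, so $\gamma$ is valid for $F$. Q.E.D.

The third lemma uses conic inequalities to multiply a nonnegative variable exactly by a doubly exponentially small number. Tarasov and Vyalyi [21] showed that semidefinite constraints can simulate arithmetic circuits. Here we need a construction that also magnifies residuals by only a singly exponential factor.

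We use the arithmetic–harmonic mean iteration, written as

$$\alpha_0=5,\quad\kappa_0=3,\qquad\kappa_{l+1}=\frac{\kappa_l^2}{2\alpha_l},\quad\alpha_{l+1}=\alpha_l-\kappa_{l+1}.$$

Induction gives $\alpha_l^2-\kappa_l^2=16$, $4<\alpha_l\le5$ and $0<2\kappa_{l+1}<\alpha_l$. Thus $\kappa_{l+1}\le\kappa_l^2/8$, and

$$0<\kappa_r\le8\,(3/8)^{2^r}.\tag{12}$$

Write $\alpha\equiv(\alpha_1,\dots,\alpha_r)$. For variables $u\in\mathbb R$ and $v\in\mathbb R^r$, put $v_0\equiv5u$, $w_0\equiv3u$, and $w_l\equiv v_{l-1}-v_l$ for $l\ge1$. Consider the inequalities

$$\begin{aligned}\|(v_l-2w_{l+1},\ 2w_l)\|-v_l-2w_{l+1}&\le0,\\ \|(w_{l+1},\ 4u)\|-v_l+w_{l+1}&\le0,\end{aligned}\qquad l=0,\dots,r-1.\tag{13}$$

**Lemma 4** *If $u\ge0$ and $v=u\alpha$, then (13) holds with equality. If $(u,v)$ is arbitrary and every left-hand side in (13) is at most $\varepsilon\ge0$, then*

$$\|v-u\alpha\|\le3^r\varepsilon,\qquad|w_r-\kappa_ru|\le3^r\varepsilon.$$

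**Proof.** When $v=u\alpha$ we have $w_l=u\kappa_l$. The first assertion then follows from $\kappa_l^2=2\alpha_l\kappa_{l+1}$ and $\kappa_{l+1}^2+16=\alpha_{l+1}^2$.

For the second, put $\tilde v_l\equiv v_l-u\alpha_l$ and $\tilde w_l\equiv w_l-u\kappa_l$. Each left-hand side in (13) is sublinear, and is differentiable and zero at $(u,v)=(1,\alpha)$. It therefore dominates its linearization at that point, which is a linear form vanishing on the line through $(1,\alpha)$.

With $\theta_l\equiv(\alpha_l-2\kappa_{l+1})/(\alpha_l+2\kappa_{l+1})\in(0,1)$, the two linearizations give

$$(\theta_l-1)\tilde v_l+2\sqrt{1-\theta_l^2}\;\tilde w_l-2(1+\theta_l)\tilde w_{l+1}\le\varepsilon,$$

$$-\tilde v_l+\Big(1+\frac{\kappa_{l+1}}{\alpha_{l+1}}\Big)\tilde w_{l+1}\le\varepsilon.$$

The first bounds $\tilde w_{l+1}$ from below and the second bounds it from above. Hence $|\tilde w_{l+1}|\le\varepsilon+|\tilde v_l|+|\tilde w_l|$.

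Let $D_l\equiv|\tilde w_1|+\dots+|\tilde w_l|$, with $D_0=0$. Since $\tilde v_0=\tilde w_0=0$, both $|\tilde v_l|$ and $|\tilde w_l|$ are at most $D_l$. So $D_{l+1}\le3D_l+\varepsilon$, and $D_l\le(3^l-1)\varepsilon/2$. Both estimates follow, the first by summing over $l$. Q.E.D.

**Proof of Theorem 3.** *Part (c).* Take (11) with $c_i(\xi)=\|C_i\xi\|^2$. At $(0,1,1)$ every left-hand side equals $-1$, and we translate this point to the origin. We continue to use the untranslated coordinates in the estimates.

If (P) has no solution, then $E$ is empty and Lemma 2 gives $\gamma^*\le\sqrt2$. Otherwise, choose a unit vector $\xi$ and $\theta\in(0,1)$ with $\|C_i\xi\|^2\le\theta$ for all $i$. By Example 1, the points $(t\xi,\theta t^2,0)$ have residual at most $4/\theta$, while their distance to $\mathcal S\subseteq\Pi\times\mathbb R$ tends to infinity.

*Part (a).* Let $M\equiv4^r$ and take the system

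$$\|C_i\xi\|^2-y\le0,\qquad-z\le0,\qquad\frac{\|\xi\|^2-y}M+z\le0,\qquad y-4M\le0.$$

At $(0,3M,1)$ we have $f=-1$, and this is the point we translate to the origin. Every solution has $\|\xi\|^2\le y\le4M$ and $0\le z\le4$, so it lies within $4M$ of this point. Thus (5) is at most $4M$.

Suppose that (P) has no solution, and let $(\xi,y,z)$ have residual $\varepsilon>0$. Then $y'\equiv y+\varepsilon\ge\max_i\|C_i\xi\|^2\ge\|\xi\|^2$. As in Lemma 2, there is $z'$ within $\varepsilon$ of $z$ such that $x'\equiv(\xi,y',z')$ satisfies every inequality except possibly the last. Also $y'\le4M+2\varepsilon$.

If $y'>4M$, replace $x'$ by $(4M/y')x'$. The new point is feasible by convexity, since $(0,0,0)$ is feasible. Because $\|\xi\|^2\le y'$ and $0\le z'\le y'/M$, we have $\|x'\|\le\frac32y'$, so this step has length at most $3\varepsilon$. Hence $\gamma^*\le\sqrt2+3\le5$.

If (P) has a solution, choose $\xi$ and $\theta$ as in part (c). The point $(\xi,\theta,0)$ has residual $(1-\theta)/M$. By (4), its distance to $\mathcal S$ is at least $(1-\theta)/\sqrt5$. Hence $\gamma^*\ge M/\sqrt5\ge4M/9$.

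*Part (b).* The variables are $\xi\in\mathbb R^k$, scalars $y$ and $z$, and $v^0,\dots,v^k\in\mathbb R^r$. Put

$$u^0\equiv2y,\qquad u^j\equiv2y+\xi_j\quad(1\le j\le k).$$

Impose (13) on each pair $(u^j,v^j)$, and let $w_r^j$ denote the corresponding quantity $w_r$. Add the inequalities

$$\|C_i\xi\|-y\le0,\qquad-z\le0,\qquad\Psi+z\le0,$$

where

$$\Psi\equiv\big\|(w_r^1-w_r^0,\ \dots,\ w_r^k-w_r^0)\big\|-\tfrac12w_r^0.$$

Let $F$ be the maximum of all the left-hand sides. The required conic system is $F-1\le0$. By Lemma 3, it suffices to estimate $\gamma^*(F)$.

Consider a point with $F=\varepsilon\ge0$. Lemma 4 gives

$$\big|\Psi-\kappa_r(\|\xi\|-y)\big|\le3k\,3^r\varepsilon.\tag{14}$$

Put $\sigma\equiv\max(\varepsilon,\|\xi\|-y)$ and make three changes.

1. Replace $y$ by $y'\equiv y+\sigma$. Each $u^j$ increases by $2\sigma$ and becomes nonnegative.
2. Replace each $v^j$ by $\alpha$ times the new $u^j$. By Lemma 4, this moves $v^j$ by at most $3^r\varepsilon+10r\sigma$.
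3. Project $z$ onto $[0,\kappa_r(y'-\|\xi\|)]$. By (14), this moves $z$ by at most $(1+3k\,3^r)\varepsilon$.

The resulting point satisfies $F\le0$, and the total displacement is at most

$$21kr\,\sigma+6k\,3^r\varepsilon.\tag{15}$$

At the original point $\Psi\le2\varepsilon$, so (14) bounds $\sigma$ by a fixed multiple of $\varepsilon$. Thus $\gamma^*(F)$ is always finite.

If (P) has no solution, then $\|\xi\|-y\le\max_i\|C_i\xi\|-y\le\varepsilon$, so $\sigma=\varepsilon$. Since $r\ge\max(4,k)$, (15) gives $\gamma^*(F)\le13k\,3^r\le9^r$.

If (P) has a solution, choose a unit vector $\xi$ and $y\in[\frac12,1)$ with $\|C_i\xi\|\le y$ for all $i$. Then every $u^j\ge0$. Set $v^j=u^j\alpha$ and $z=0$. At this point $F=\kappa_r(1-y)$.

By (14) with $\varepsilon=0$, the components $(\xi',y')$ of any solution of $F\le0$ satisfy $\xi^T\xi'\le\|\xi'\|\le y'$. Our point is therefore at distance at least $(1-y)/\sqrt2$ from the solution set. By (12),

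$$\gamma^*(F)\ge\frac1{\sqrt2\,\kappa_r}\ge\frac{(8/3)^{2^r}}{8\sqrt2}\ge2^{2^r}.$$

Q.E.D.

**Corollary 2** *Fix $\eta\in(0,1)$. For rational norm systems:*

*(a) EXISTENCE is ∀ℝ-complete, even if all but one of the inequalities are quadratic;*

*(b) CONSTANT is ∀ℝ-complete, both for quadratic systems and for conic systems;*

*(c) it is ∀ℝ-hard to approximate $\log_2\gamma^*$ within an additive error $N^{1-\eta}$ for quadratic systems, or within $2^{N^{1-\eta}}$ for conic systems, given that $0<\gamma^*<\infty$.*

**Proof.** Parts (a) and (b) follow from Lemma 1 and Theorems 2 and 3.

For (c), let $N_0$ be the size of the instance of (P), which we may assume large, and take $r=N_0^{\lceil2/\eta\rceil}$. Each inequality in (13) has a bounded number of nonzero coefficients. So the systems in Theorem 3(a) and (b) have size $N=O(N_0r\log(N_0r))$, and $N^{1-\eta}=o(r)$. The gaps in $\log_2\gamma^*$ are at least $2r-4$ and $2^r-r\log_29$, respectively. For large $N_0$ they exceed twice the permitted errors. Q.E.D.

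**Remarks.** Part (a) limits the form that a characterization of (1) can take. Consider any criterion that asks for polynomially many real numbers, such as recession directions or multipliers, satisfying efficiently constructible polynomial conditions. If it were necessary and sufficient for rational norm systems, EXISTENCE would lie in ∃ℝ, and so ∃ℝ = ∀ℝ. By Theorem 3(c), the same obstruction applies to Hölderian bounds of the form $\operatorname{dist}(x,\mathcal S)\le\gamma(f(x)_++f(x)_+^\rho)$.

Theorem 3(a) says that it is ∀ℝ-hard to tell whether $\gamma^*\le5$ or Robinson's bound is tight within a factor of nine. In the systems of Theorem 3(a) and (c), each inequality taken alone has a global error bound with constant $1$, since it contains a variable that occurs only linearly and with coefficient $\pm1$. In the system of Theorem 3(b), built from the matrices of Lemma 1, all coefficients come from a fixed finite set.

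## 4 Special Cases

We now apply these results to the cone models of [11] and to two further classes of systems.

### 4.1 The ice-cream cone

Let $f_{\rm ice}(x)\equiv\|(x_1,\dots,x_{n-1})\|-x_n$ and $S_{\rm ice}\equiv\{f_{\rm ice}\le0\}$. For a closed convex set $\mathcal C$ meeting the interior of $S_{\rm ice}$, Proposition 4 of [11] gives a sufficient condition for

$$\operatorname{dist}(x,\mathcal C\cap S_{\rm ice})\le\gamma\max\big(\operatorname{dist}(x,\mathcal C),\ f_{\rm ice}(x)_+\big),\quad\text{for all }x.\tag{16}$$

**Proposition 2** *Deciding whether (16) holds for some $\gamma$ is ∀ℝ-hard, even if $\mathcal C$ is given by rational convex quadratic inequalities and one linear equation and contains $(0,\dots,0,2)$.*

**Proof.** Let $\mathcal C\equiv\{(2\xi,y-1,y+1):\|C_i\xi\|^2\le y\text{ for all }i\}$. On this set $f_{\rm ice}=\psi(\xi,y)$. If (P) has no solution, then $\mathcal C\subseteq S_{\rm ice}$, and (16) holds with $\gamma=1$.

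Otherwise, the points $(t\xi,\theta t^2)$ from the proof of Theorem 3(c) give points of $\mathcal C$ at which $f_{\rm ice}$ is bounded. Their distance to $\mathcal C\cap S_{\rm ice}$ is unbounded, by (4) and because the parametrization does not decrease distances. Q.E.D.

### 4.2 The positive semidefinite cone

Let $f(x)=-\lambda_{\min}(M(x))$, where $M$ is an affine map into the symmetric matrices with rational coefficients, and $M(0)$ is positive definite.

**Proposition 3** *For these systems CONSTANT is ∀ℝ-complete, and a finite $\gamma^*$ is at most $2^{2^{O(N^2)}}$. For fixed $\eta\in(0,1)$, approximating $\log_2\gamma^*$ within $2^{N^{1-\eta}}$ is ∀ℝ-hard, even if $M(0)=I$ and $0<\gamma^*<\infty$.*

**Proof.** We have

$$-\lambda_{\min}\begin{pmatrix}t&v^T\\ v&tI\end{pmatrix}=\|v\|-t.$$

So the system of Theorem 3(b) is a block-diagonal matrix inequality with the same residual and with $M(0)=I$. Each $b_i$ in that system has a bounded number of nonzero entries, so the size estimate in the proof of Corollary 2 still applies. This proves the hardness assertions.

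For the upper bounds, repeat the proof of Theorem 2 with $\ell(z)\equiv-\operatorname{tr}(V^TM(z)V)$, and express $f(x)\le\varepsilon$ as $M(x)+\varepsilon I=WW^T$. Here $V$ and $W$ are square matrices of unknowns. The resulting formula has $O(N^2)$ variables and degree at most four. Q.E.D.

Unbounded solution sets account for the size of this gap. If $M(0)=I$ and $\mathcal S$ is bounded, Lemma 3 gives $\gamma^*=\max_{x\in\mathcal S}\|x\|$. The optimal values of the $2n$ semidefinite programs $\max_{x\in\mathcal S}\pm x_j$ then determine $\gamma^*$ within a factor $\sqrt n$.

### 4.3 Few inequalities

CONSTANT becomes tractable when $m$ is fixed, however many variables there are.

**Proposition 4** *For rational norm systems with a fixed number of inequalities, CONSTANT can be solved in polynomial time. If the inequalities are all quadratic, then $\gamma^*$ can be computed within $2^{-j}$ in time polynomial in $N$ and $j$.*

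**Proof.** Grigoriev and Pasechnik [5], extending work of Barvinok [1], showed that real solvability of a fixed number of rational quadratic equations can be decided in polynomial time. In the system of Theorem 2(a), replace each inequality $q\ge0$ by $q=\sigma^2$. Replace the strict inequality $q>0$ by $q=\sigma^2$ and $\sigma\sigma'=1$, using new variables each time. This proves the first assertion. The second follows by bisection on the interval given by Corollary 1. Q.E.D.

### 4.4 Convex analytic inequalities

With elementary analytic data, no algorithm exists at all.

**Proposition 5** *Consider the systems (11) in which each $c_i$ is convex and is the sum of a rational polynomial of degree at most two and a rational multiple of some $\sin(\pi\xi_j)$. No algorithm can distinguish those with $\gamma^*\le\sqrt2$ from those with $\gamma^*=\infty$.*

**Proof.** By Matiyasevich's theorem [13] and the usual introduction of variables for products, it is undecidable whether finitely many integer polynomials $q_l$ of degree at most two have a common integer zero.

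Given such polynomials, compute an integer $L\ge1$ with $\|\nabla q_l(\nu')\|_1\le L(1+\|\nu\|^2)$ whenever $\|\nu'-\nu\|_\infty\le\frac12$. In the variables $\xi=(\nu,\tau,T)$, let the $h_i$ be the functions

$$\pm\sin(\pi\nu_j)-\tau,\qquad\tau T-1,\qquad L(1+\|\nu\|^2)-T,\qquad\pm q_l(\nu)-\tfrac12.$$

Their Hessians are bounded in norm by a computable integer $\Lambda$. So the functions $c_i(\xi)\equiv\|\xi\|^2+h_i(\xi)/\Lambda$ are convex, and $E=\{\xi:h_i(\xi)<0\text{ for all }i\}$.

If $\nu$ is a common integer zero, then $(\nu,1/(2T),T)\in E$ for all large $T$, so $E$ is unbounded.

Conversely, let $(\nu,\tau,T)\in E$, and let $\bar\nu$ be a nearest integer vector to $\nu$. Then $|\nu_j-\bar\nu_j|\le\frac12|\sin(\pi\nu_j)|<1/(2T)$, so $|q_l(\bar\nu)-q_l(\nu)|<\frac12$. Hence each integer $q_l(\bar\nu)$ has absolute value less than one and must vanish.

Thus $E$ is unbounded if the $q_l$ have a common integer zero, and empty otherwise. Lemma 2 completes the proof. Q.E.D.

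## 5 Conclusions and Open Questions

For rational quadratic and conic systems with a given Slater point, the question of Lewis and Pang about the constant has a two-part answer. A priori bounds exist: they are singly exponential for quadratic systems, and doubly exponential in general whenever the constant is finite. Unless P = ∀ℝ, no polynomial-time algorithm can guarantee an estimate within a factor much smaller than these bounds. When the two kinds of inequality are mixed, even finiteness is ∀ℝ-complete.

These are worst-case statements. Structured systems can behave much better: if $B$ is totally unimodular, for example, (6) gives $H\le n^{3/2}$ in Theorem 1. We have not addressed the other two questions in [11], on the normal cone identity and on Hölder exponents.

Two problems remain open here. We do not know whether EXISTENCE can be solved in polynomial time for a fixed number of inequalities. Also, the conic inequality in Theorem 3(c) has growing dimension, and we have not determined the complexity of EXISTENCE for quadratic systems with a single conic inequality of fixed dimension.
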